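# What Does a Blend Reveal? Identifiability and Exact Rates for Graded Gaussian Mixtures with Any Number of Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graded Gaussian mixture, every observation is a Dirichlet-weighted average of independent Gaussian draws, one from each of $K$ latent types. Dharmawan and Chin proved that this model is identifiable for scalar data and two distinct types. We settle identifiability for every number of types and every dimension. Even with a single feature, the law of the data determines the number of types, their means and variances, and all the Dirichlet parameters. There is exactly one exception: when all types are the same Gaussian, the Dirichlet parameters $(a,\dots,a)$ and $(a+1,a,\dots,a)$ give the same law. On compact parameter sets where the means are not all equal, the minimax rate is $n^{-1/(2m)}$, where $m$ is the largest number of types that can agree in mean, covariance and Dirichlet parameter at once. In particular, the heat-equation singularity that slows estimation in ordinary Gaussian mixtures is absent. Finally, we allow additive noise and arbitrary correlation between the draws. Almost every parameter is still identified, in every dimension. This gives posterior consistency with unknown memberships and no pure units.

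## 1 Introduction

A mixed-membership model explains a population through a few latent types, with each unit a blend of them. For continuous data the blend is often an average: a unit draws one Gaussian vector from each type and combines the draws with its own weights. In hyperspectral unmixing this is the normal compositional model (Stein, 2003; Eches et al., 2010; Halimi et al., 2015). Marco et al. (2024a,b) use it for functional and multivariate data. Such an analysis returns a list of types and a statement of how strongly the units mix them.

That output can be interpreted only if no other list would produce the same data. For ordinary Gaussian mixtures, with any number of components, this has been known since Teicher (1963). We seek the counterpart for the graded model

$$X=\sum_{k=1}^K U_kY_k,\qquad Y_k\sim\mathcal N_P(\mu_k,\Sigma_k),\qquad U\sim\mathrm{Dir}(\alpha_1,\dots,\alpha_K),\tag{1}$$

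where $U,Y_1,\dots,Y_K$ are independent and only $X\in\mathbb R^P$ is observed. The concentration $c=\sum_k\alpha_k$ measures how graded membership is, and hard membership is the limit $c\to0$.

Dharmawan and Chin (2026) proved identifiability for $P=1$ and two different Gaussians. They left open $K\ge3$, as well as two equal Gaussians with asymmetric weights. There are reasons to expect failure. A scalar observation depends on a $(K-1)$-dimensional membership only through a conditional mean and variance. For $K\ge3$ these typically fill a region of the plane, and general Gaussian mixtures over such a region are not identifiable (Le et al., 2026; Nguyen and Nguyen, 2026). Moreover, when $K>P+1$ the means do not span a simplex, and some may lie inside the convex hull of the others.

Nevertheless, the whole population model is determined. A classical transform of $X$ factors into one entire function per type, and we show that each factor has zeros that no other type can produce. The transform depends on the unknown $c$, so $c$ must be recovered first. We obtain it from the growth of the transform along two diagonal lines in the complex plane.

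**Contributions.**

- A complete classification of the parameters of (1) that give the same law, for all $K$ and $P$, with $K$ and $c$ unknown and no separation, rank or genericity condition (Section 3).
- An inverse inequality with the optimal exponent, the exact minimax rate, and nonsingularity of the Fisher information at every parameter with distinct means (Section 4).
- For correlated draws and additive noise, identifiability of almost every parameter in every dimension, and posterior consistency with the memberships integrated out (Section 5).

## 2 Model and Related Work

### 2.1 Types, distances and projections

A *type* is a triple $\tau=(\alpha,\mu,\Sigma)$ with $\alpha>0$ and $\Sigma$ positive definite. A parameter is a list $\theta=(\tau_1,\dots,\tau_K)$, and $f_\theta$ is the law of $X$. Given $U=u$,

$$X\sim\mathcal N\Big(\sum_ku_k\mu_k,\ \sum_ku_k^2\Sigma_k\Big).$$

Types may repeat. The *multiplicity* of $\theta$ is the largest number of equal triples in the list. Two types with the same Gaussian but different $\alpha$ count as different.

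For parameters with the same $K$, we use the distances

$$W(\theta,\theta')=\min_{\pi}\max_k\|\tau_k-\tau'_{\pi(k)}\|,\qquad d(f_\theta,f_{\theta'})=\sup_{A}|f_\theta(A)-f_{\theta'}(A)|,$$

where $\pi$ ranges over permutations and $A$ over half-spaces. By Scheffé's lemma applied to $(U,X)$, the map $\theta\mapsto f_\theta$ is continuous in total variation, and hence in $d$.

For $z\ne0$, the variable $z^\top X$ follows the scalar model with types $(\alpha_k,z^\top\mu_k,z^\top\Sigma_kz)$. This map on triples is linear. Given finitely many nonzero vectors in the space of triples, it sends none of them to zero for almost every $z$.

In the scalar model we write

$$\tau=(\alpha,\mu,\sigma),\qquad \lambda_k=\sigma_k^{-2},\qquad \Lambda_S=\sum_{k\in S}\lambda_k,\qquad b_S=\sum_{k\notin S}\alpha_k,$$

where $\sigma$ is the standard deviation and $S\subseteq[K]=\{1,\dots,K\}$.

### 2.2 Related work

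**Instances of the model.** The closest work is Dharmawan and Chin (2026). They recover six parameters from six terms in the expansion of the moment generating function, and they show that the sample sizes needed in practice can be very large. As they note, Marco et al. (2024a,b) require a pure unit for each type and prove consistency conditionally on the memberships.

Methods for learning a simplex from Dirichlet-distributed points treat the vertices as fixed and affinely independent (Anderson et al., 2013; Yurochkin et al., 2019). In Gaussian admixtures, each observation selects one type instead of averaging them all, and a single observation per unit does not identify the concentration (Nguyen and Ho, 2026).

**Random weighted averages.** The factorization (3) below is classical. See Van Assche (1987), Cifarelli and Regazzini (1990) and the survey of Pitman (2018, Section 5.4). It computes the law of an average from its ingredients. Our contribution is the converse for Gaussian ingredients, when the order of the transform is also unknown. The differential system in Section 5 is of the kind that Aomoto (1982) derived for Gaussian integrals of products of powers of linear forms.

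**Identifiability and rates.** Chen (1995) linked estimation rates in finite mixtures to linear independence of derivatives of the kernel. Heinrich and Kahn (2018) and Wu and Yang (2020) found minimax rates by comparing moments, and Doss et al. (2023) reduced higher dimensions to projections. We follow this scheme, with a logarithmic transform in place of the kernel.

For Gaussian mixtures with unknown variances, the required independence fails because of the heat equation (Ho and Nguyen, 2016). With two components the worst-case rate is already $n^{-1/12}$ (Hardt and Price, 2015).

## 3 Identifiability

Take $P=1$ and let $\varphi$ be the characteristic function of $X$. The conditional variance is bounded below, so $\varphi$ has Gaussian decay. For $\gamma>0$,

$$F_\gamma(y)=\frac1{\Gamma(\gamma)}\int_0^\infty s^{\gamma-1}e^{-ys}\varphi(s)\,ds\tag{2}$$

is therefore an entire function determined by the law of $X$. It equals $\mathbb E(y-iX)^{-\gamma}$ when $\operatorname{Re}y>0$. At $\gamma=c$ it factors:

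$$F_c(y)=\prod_{k=1}^Kh(\tau_k;y),\qquad h(\tau;y)=\frac1{\Gamma(\alpha)}\int_0^\infty t^{\alpha-1}e^{-(y-i\mu)t-\sigma^2t^2/2}\,dt.\tag{3}$$

To verify this, multiply the integrals and substitute $t_k=su_k$, with $u$ in the simplex. We write $\dot F=\partial_\gamma F_\gamma|_{\gamma=c}$.

The first lemma applies at every order $\gamma\le c$, so it can be used before $c$ is known.

**Lemma 1 (Growth along diagonal lines).** *Fix a real $x$ that is not a type mean. Put $S=\{k:\mu_k>x\}$ and $y_\rho=-\rho+i(\rho+x)$. Let $0<\gamma\le c$ and $\rho\to+\infty$. If $S=\emptyset$, then $F_\gamma(y_\rho)$ is bounded. Otherwise,*

$$\log|F_\gamma(y_\rho)|=\rho\sum_{k\in S}\lambda_k(\mu_k-x)+(\gamma-|S|-2b_S)\log\rho+O(1),\tag{4}$$

*and*

$$\dot F(y_\rho)/F_c(y_\rho)=\log\rho+O(1).\tag{5}$$

**Lemma 2 (Each type has its own zeros).** *For every type $\tau$, the function $h(\tau;\cdot)$ has simple zeros $y_j(\tau)=i\mu+\sigma\zeta_j(\alpha)$, indexed by all large $j$ and locally analytic in $\tau$, such that*

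$$|\zeta_j|\to\infty,\qquad \frac{d\zeta_j}{d\alpha}\sim-\frac{2\log|\zeta_j|}{\zeta_j}.$$

*If $\tau'\ne\tau$, then $h(\tau';y_j(\tau))\ne0$ for all sufficiently large $j$.*

**Theorem 3 (Identifiability).** *Let $P\ge1$, and let $\theta$ and $\theta'$ have $K\ge2$ and $K'\ge1$ types. Then $f_\theta=f_{\theta'}$ if and only if $K=K'$ and, after relabeling, one of the following holds:*

1. *$\theta=\theta'$.*
2. *All types in both lists have one common mean and one common covariance, and the two Dirichlet parameters are $(a,\dots,a)$ and $(a+1,a,\dots,a)$ for some $a>0$.*

*Moreover, $f_\theta$ is never a finite mixture of Gaussians.*

*Proof sketch.* By (4), the law determines $|S|+2b_S$. For $x$ below all the means, this number is $K$. For $x$ between two means, add it to the corresponding number for $-X$ and $-x$. The sum is $K+2c$. Once $c$ is known, so is $F_c$, and its order of vanishing at $y_j(\tau)$ counts the copies of $\tau$. When all means are equal, a stationary-phase calculation recovers $c$ except in case 2. Appendix A gives the full proof. ∎

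**Remark 4 (The exception).** With two equal Gaussians, $\mathrm{Beta}(a,a)$ and $\mathrm{Beta}(a+1,a)$ weights cannot be distinguished. The case that Dharmawan and Chin excluded thus contains a real failure of identifiability. Theorem 3 shows that no other kind of failure appears for any $K$ or $P$.

## 4 Resolution Limits

By (3), $\log F_c$ is a sum of one term per type, so $\log h$ plays the part of a mixture kernel. The Gaussian kernel satisfies the heat equation. The next result shows that the parameter derivatives of $\log h$ satisfy no linear relation of any order. It also shows that, unless all means agree, they cannot imitate a change in the order of the transform. Proofs are in Appendix B.

**Proposition 5 (Independence at all orders).** *Let $\tau^{(1)},\dots,\tau^{(r)}$ be the distinct types of a scalar parameter $\theta$. Let $D_1,\dots,D_r$ be differential operators in $(\alpha,\mu,\sigma)$ with constant real coefficients and no term of order zero. Suppose that, for some $\eta\in\mathbb R$,*

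$$\sum_{l=1}^rD_l\log h(\tau^{(l)};y)=\eta\,\frac{\dot F(y)}{F_c(y)}\tag{6}$$

*as meromorphic functions of $y$. If the means are not all equal, then $\eta=0$. If $\eta=0$, then every $D_l$ is zero.*

**Theorem 6 (Exact rates).** *Fix $K\ge2$ and $P\ge1$, and let $\Theta$ be a compact set of parameters. Assume either that no $\theta\in\Theta$ has all its means equal, or that $c$ is constant on $\Theta$. Let $m$ be the largest multiplicity in $\Theta$.*

*(a) There is $C<\infty$ such that*

$$W(\theta,\theta')^m\le C\,d(f_\theta,f_{\theta'})\qquad\text{for all }\theta,\theta'\in\Theta.$$

*(b) Let $\hat\theta\in\Theta$ minimize the distance $d$ to the empirical law of $n$ independent observations. Then*

$$\sup_{\theta\in\Theta}\mathbb E_\theta W(\hat\theta,\theta)=O(n^{-1/(2m)}).$$

*(c) Suppose that $\Theta$ contains a parameter of multiplicity $m$ together with all sufficiently small perturbations of its means. Then*

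$$\inf_{\tilde\theta}\sup_{\theta\in\Theta}\mathbb E_\theta W(\tilde\theta,\theta)\asymp n^{-1/(2m)},$$

*where the infimum is over all estimators.*

**Corollary 7 (Fisher information).** *If the types are distinct triples and their means are not all equal, the Fisher information for all the parameters, including the concentration, is nonsingular.*

Dharmawan and Chin observed sharp peaks in the Cramér–Rao bounds as $c$ varies. Corollary 7 shows that these peaks are finite, so no singularity lies between the points of their grid.

**Remark 8 (Comparison with hard membership).** In an ordinary mixture, two components become hard to resolve as soon as their Gaussians approach each other. Under the assumptions of Theorem 6, two graded types can have *identical* Gaussians and still be estimated at rate $n^{-1/2}$, provided their Dirichlet parameters differ. If those agree as well, the rate is $n^{-1/4}$, compared with $n^{-1/12}$ for two hard components.

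The number of types also behaves differently, because splitting a graded type into two copies always changes the law. By Theorem 3, compact parameter sets with different $K$ are a positive distance apart in $d$. Over a finite union of such sets, the Vapnik–Chervonenkis inequality then shows that $\hat\theta$ selects the wrong $K$ with exponentially small probability.

## 5 Dependent Types

Applications often add measurement noise to (1), and Marco et al. (2024a,b) allow the draws to be correlated. Both extensions have the form

$$U\sim\mathrm{Dir}(\alpha),\qquad X\mid U=u\ \sim\ \mathcal N\Big(\sum_ku_k\mu_k,\ \sum_{j,k}u_ju_k\Sigma_{jk}\Big).\tag{7}$$

Here $\Sigma_{jk}=\Sigma_{kj}$ are symmetric matrices, and we require $\sum u_ju_k\Sigma_{jk}$ to be positive definite for every nonzero $u\in\mathbb R^K$. For correlated draws, $\Sigma_{jk}$ is the symmetric part of $\operatorname{Cov}(Y_j,Y_k)$, which is the only part that affects $X$. For independent draws with noise covariance $\Psi$, it is $\mathbf 1\{j=k\}\Sigma_k+\Psi$.

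To treat these cases together, fix $K\ge2$ and a linear space $\mathcal L$ of arrays $(\Sigma_{jk})$ that contains all block-diagonal arrays. Let $\Theta_{\mathcal L}$ be the set of parameters of (7) whose array lies in $\mathcal L$. It is an open subset of a Euclidean space, and "almost every" refers to Lebesgue measure on that space. Proofs are in Appendix C.

### 5.1 A differential equation

The product formula no longer holds, and a differential system takes its place. Let $P=1$, $C=(\Sigma_{jk})$ and $M(s)=\mathbb Ee^{sX}$. For nonempty $S\subseteq[K]$, let $p_S$ minimize $p^\top Cp$ over real vectors supported on $S$ whose entries sum to one. This minimum-variance blend has variance and mean

$$v_S=p_S^\top Cp_S,\qquad \bar\mu_S=p_S^\top\mu,$$

and $(Cp_S)_k=v_S$ for $k\in S$. For every $S\subseteq[K]$ and $s>0$, put

$$J_S(s)=s^{|S|-1}\,\mathbb E\Big[e^{sX}\prod_{k\in S}U_k\Big].$$

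Then $M=\sum_kJ_{\{k\}}$ and $J_\emptyset=M/s$.

**Lemma 9 (A closed system).** *For every nonempty $S$,*

$$\frac{dJ_S}{ds}=\Big(v_Ss+\bar\mu_S-\frac cs\Big)J_S+\sum_{k\in S}\alpha_kp_{S,k}J_{S\setminus\{k\}}+\sum_{l\notin S}\big((Cp_S)_l-v_S\big)J_{S\cup\{l\}}.\tag{8}$$

**Proposition 10 (The order counts the types).** *Let $P=1$. For almost every $\theta\in\Theta_{\mathcal L}$, the least order of a nonzero linear differential operator with polynomial coefficients that annihilates $M$ is $2^K-1$.*

### 5.2 Identifiability and posterior consistency

**Theorem 11 (Dependent types).** *Let $P\ge1$. For almost every $\theta\in\Theta_{\mathcal L}$, the following hold.*

*(a) If $\tilde\theta$ is any parameter of (7) with at most $K$ types and $f_{\tilde\theta}=f_\theta$, then $\tilde\theta$ is a relabeling of $\theta$. Its array is not assumed to lie in $\mathcal L$.*

*(b) The Fisher information of the model $\Theta_{\mathcal L}$ at $\theta$ is nonsingular.*

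*Proof sketch.* By Proposition 10, $M$ determines the system (8) up to a rational change of basis. The formal solutions at infinity then reveal the unlabeled set of all $2^K-1$ pairs $(\bar\mu_S,v_S)$. A three-point identity singles out the pairs with $|S|\le2$, and these give $\mu$ and $C$. The powers of $s$ in the formal solutions, together with $\mathbb EX$, give $\alpha$. ∎

Thus one scalar feature generically determines all $K(K+5)/2$ parameters of the fully correlated model.

**Corollary 12 (Posterior consistency).** *Put any prior on $K\in\{2,3,\dots\}$ and, given $K$, a prior with a Lebesgue density on a space $\Theta_{\mathcal L}$. For prior-almost every true parameter, the posterior given $X_1,\dots,X_n$ almost surely concentrates on the true $K$ and, up to relabeling, at the true parameter.*

## 6 Discussion and Limitations

With Dirichlet memberships, the types of a graded Gaussian mixture are determined by the law of the data. Neither pure units nor a number of features comparable to the number of types is needed. When the means are distinct the model is regular, so the difficulty that Dharmawan and Chin measured lies in the constant of the $n^{-1/2}$ rate.

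**Limitations.** Our constants come from compactness and are not explicit. The results of Dharmawan and Chin show that they can be very large, and we claim no uniformity as $c\to0$ or $c\to\infty$. We do not give an efficient algorithm for the estimator in Theorem 6.

The theorems identify the population model. They do not recover an individual's membership, which a fixed number of noisy features cannot determine. The Gaussian and Dirichlet assumptions are used throughout. For dependent types, we do not describe the exceptional null set, and we do not exclude exceptional competitors with more than $K$ types.

## References

Anderson, J., Goyal, N. and Rademacher, L. (2013). Efficient learning of simplices. *Proceedings of COLT*.

Aomoto, K. (1982). Configurations and invariant Gauss–Manin connections of integrals I. *Tokyo Journal of Mathematics* 5, 249–287.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Annals of Statistics* 23, 221–233.

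Cifarelli, D. M. and Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. *Annals of Statistics* 18, 429–442.

Coddington, E. A. and Levinson, N. (1955). *Theory of Ordinary Differential Equations*. McGraw-Hill.

Dharmawan, H. and Chin, P. (2026). When is membership graded? Identifiability and resolution limits of a graded Gaussian mixture model. arXiv:2611.21863.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 12.

Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics* 51, 62–95.

Eches, O., Dobigeon, N., Mailhes, C. and Tourneret, J.-Y. (2010). Bayesian estimation of linear mixtures using the normal compositional model. *IEEE Transactions on Image Processing* 19, 1403–1413.

Erdélyi, A. (1956). *Asymptotic Expansions*. Dover.

Halimi, A., Dobigeon, N. and Tourneret, J.-Y. (2015). Unsupervised unmixing of hyperspectral images accounting for endmember variability. *IEEE Transactions on Image Processing* 24, 4904–4917.

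Hardt, M. and Price, E. (2015). Tight bounds for learning a mixture of two Gaussians. *Proceedings of STOC*, 753–760.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics* 46, 2844–2870.

Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Annals of Statistics* 44, 2726–2755.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.

Le, D., Bariletto, N., Rinaldo, A. and Ho, N. (2026). Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597.

Marco, N., Şentürk, D., Jeste, S., DiStefano, C., Dickinson, A. and Telesca, D. (2024a). Functional mixed membership models. *Journal of Computational and Graphical Statistics* 33, 1139–1149.

Marco, N., Şentürk, D., Jeste, S., DiStefano, C., Dickinson, A. and Telesca, D. (2024b). Flexible regularized estimation in high-dimensional mixed membership models. *Computational Statistics & Data Analysis* 194, 107931.

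Nguyen, N. N. and Nguyen, X. (2026). Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836.

Nguyen, V. and Ho, N. (2026). The geometry of latent recovery in Gaussian admixture models. arXiv:2612.03267.

Ostrowski, A. M. (1960). *Solution of Equations and Systems of Equations*. Academic Press.

Pitman, J. (2018). Random weighted averages, partition structures and generalized arcsine laws. arXiv:1804.07896.

Stein, D. (2003). Application of the normal compositional model to the analysis of hyperspectral imagery. *IEEE Workshop on Advances in Techniques for Analysis of Remotely Sensed Data*, 44–51.

Teicher, H. (1963). Identifiability of finite mixtures. *Annals of Mathematical Statistics* 34, 1265–1269.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Van Assche, W. (1987). A random variable uniformly distributed between two independent random variables. *Sankhyā A* 49, 207–211.

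van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48, 1981–2007.

Yurochkin, M., Guha, A., Sun, Y. and Nguyen, X. (2019). Dirichlet simplex nest and geometric inference. *Proceedings of ICML*, 7262–7271.

## Appendix A. Proofs for Section 3

### A.1 Parabolic cylinder functions

Let $H_\nu(\zeta)=e^{\zeta^2/4}D_{-\nu}(\zeta)$, where $D_{-\nu}$ is Whittaker's parabolic cylinder function. It is entire in $(\nu,\zeta)$, and its integral representation (DLMF, 12.5.1) gives

$$h(\tau;y)=\sigma^{-\alpha}H_\alpha\big((y-i\mu)/\sigma\big).$$

We use two classical facts (DLMF, 12.9.1 and 12.2.19). First, locally uniformly in $\nu\in\mathbb C$,

$$H_\nu(\zeta)=\zeta^{-\nu}\Big\{1-\frac{\nu(\nu+1)}{2\zeta^2}+O(|\zeta|^{-4})\Big\},\qquad|\zeta|\to\infty,\quad|\arg\zeta|\le\frac\pi2.\tag{9}$$

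Second, $H_\alpha=H^-_\alpha+H^+_\alpha$, where

$$H^-_\alpha(\zeta)=e^{-i\pi\alpha}H_\alpha(-\zeta),\qquad H^+_\alpha(\zeta)=\frac{\sqrt{2\pi}}{\Gamma(\alpha)}e^{i\pi(1-\alpha)/2}e^{\zeta^2/2}H_{1-\alpha}(-i\zeta).$$

For $\pi/2\le\arg\zeta\le\pi$, applying (9) to each term gives

$$H^-_\alpha=\zeta^{-\alpha}\{1+O(|\zeta|^{-2})\},\qquad H^+_\alpha=\frac{\sqrt{2\pi}}{\Gamma(\alpha)}(-\zeta)^{\alpha-1}e^{\zeta^2/2}\{1+O(|\zeta|^{-2})\}.\tag{10}$$

Keeping the next terms gives $H^+_\alpha/H^-_\alpha=e^E$, where

$$E=\frac{\zeta^2}2+\alpha\log\zeta+(\alpha-1)\log(-\zeta)+\log\frac{\sqrt{2\pi}}{\Gamma(\alpha)}+\frac{\alpha^2-\alpha+1}{\zeta^2}+O(|\zeta|^{-4}).\tag{11}$$

The remainders are holomorphic. Near $\arg\zeta=3\pi/4$, Cauchy's estimate therefore allows us to differentiate them in $\zeta$ and $\alpha$.

*Proof of Lemma 1.* Write $h_k=h(\tau_k;\cdot)$ and $r_0=\frac12\min_k|\mu_k-x|$. For complex $r$ with $|r|\le r_0$,

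$$\operatorname{Re}(y_\rho+r-i\mu_k)^2=2\rho\{\mu_k-x-\operatorname{Re}((1-i)r)\}+O(1).$$

The expression in braces has the sign of $\mu_k-x$ and is bounded away from zero. So $H^+$ dominates exponentially in the factors with $k\in S$, and $H^-$ dominates in the others. At $r=0$, (3) and (10) give (4) for $\gamma=c$. They also give

$$R(r):=\frac{F_c(y_\rho+r)}{F_c(y_\rho)}=\exp\{-(1-i)\Lambda_S\rho r+O(|r|+\rho^{-1})\},\qquad|r|\le r_0.\tag{12}$$

For real $r\ge0$ we have $|y_\rho+r-i\mu_k|\asymp\rho+r$. Use (9) when $r\ge\rho$. When $0\le r\le\rho$, use (10) and the fact that

$$\operatorname{Re}(y_\rho+r-i\mu_k)^2=(\rho-r)^2-(\rho+x-\mu_k)^2$$

decreases in $r$. For some $\kappa>0$ this gives

$$|h_k(y_\rho+r)|\lesssim\begin{cases}(\rho+r)^{-\alpha_k},&k\notin S,\ r\ge0,\\ e^{-\kappa\rho}|h_k(y_\rho)|(\rho+r)^{-\alpha_k},&k\in S,\ r\ge r_0.\end{cases}$$

If $S\neq\emptyset$, it follows after decreasing $\kappa$ that

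$$|R(r)|\lesssim e^{-\kappa\rho}(1+r)^{-c},\qquad r\ge r_0.\tag{13}$$

Let $\delta=c-\gamma\in(0,c)$. Fubini's theorem in (2) gives

$$F_\gamma(y)=\frac{\Gamma(c)}{\Gamma(\delta)\Gamma(\gamma)}\int_0^\infty r^{\delta-1}F_c(y+r)\,dr.$$

If $S=\emptyset$, this is $O(\rho^{-\gamma})$ at $y_\rho$. Otherwise, substitute $r=t/\rho$ on $[0,r_0]$ and use (12), (13) and dominated convergence to get

$$\int_0^\infty r^{\delta-1}R(r)\,dr\sim\Gamma(\delta)\{(1-i)\Lambda_S\rho\}^{-\delta}.$$

This proves (4).

For (5), differentiate (2) in $\gamma$ and insert Frullani's formula $\log(s/\rho)=\int_0^\infty(e^{-\rho r}-e^{-sr})\,dr/r$. The result is

$$\frac{\dot F(y_\rho)}{F_c(y_\rho)}=\log\rho-\frac{\Gamma'(c)}{\Gamma(c)}+\int_0^\infty\{e^{-\rho r}-R(r)\}\frac{dr}r.$$

By (12), $R$ is bounded on $|r|\le2/\rho$. Since $R(0)=1$, Cauchy's estimate gives $R(r)=1+O(\rho r)$ on $[0,1/\rho]$. That part of the integral is therefore bounded. The rest is bounded by (12) and (13). ∎

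*Proof of Lemma 2.* Near $\arg\zeta=3\pi/4$, use the coordinate $t=\zeta^2/2$. By (11), $E=t+O(\log|t|)$. For large $j$, Rouché's theorem shows that $E=-(2j+1)\pi i$ has exactly one solution, counted with multiplicity, in the disc $|t+(2j+1)\pi i|<\sqrt j$.

This solution is a simple zero $\zeta_j$ of $H_\alpha=H_\alpha^-(1+e^E)$, and $\arg\zeta_j\to3\pi/4$. The implicit function theorem gives local analyticity. It also gives the stated derivative, because $\partial_\zeta E\sim\zeta$ and $\partial_\alpha E=2\log|\zeta|+O(1)$.

At any large zero near this ray, $\operatorname{Re}E=0$. Put $w=y-i\mu=\sigma\zeta$ and multiply (11) by $2\sigma^2$ to obtain

$$\operatorname{Re}w^2+2\beta\log|w|+\kappa+\tfrac12(\beta^2+3\sigma^4)\operatorname{Re}w^{-2}=O(|w|^{-4}),\tag{14}$$

where

$$\beta=(2\alpha-1)\sigma^2,\qquad\kappa=2\sigma^2\log\frac{\sqrt{2\pi}\,\sigma^{1-2\alpha}}{\Gamma(\alpha)}.$$

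Suppose infinitely many $y_j(\tau)$ are also zeros for $\tau'$. Then (14) holds for both types along this sequence. Since

$$\operatorname{Re}\{(y-i\mu)^2-(y-i\mu')^2\}=2(\mu-\mu')\operatorname{Im}y+O(1)$$

must be $O(\log|y|)$, we have $\mu=\mu'$. Subtracting the two versions of (14) now gives, in turn,

$$\beta=\beta',\qquad\kappa=\kappa',\qquad(\sigma^4-\sigma'^4)\operatorname{Re}w^{-2}=O(|w|^{-4}).$$

If $\beta\ne0$, then $\operatorname{Re}w^{-2}\sim-2\beta|w|^{-4}\log|w|$. Hence $\sigma=\sigma'$, and then $\alpha=\alpha'$. If $\beta=0$, then $\alpha=\alpha'=\frac12$ and $\kappa=\sigma^2\log2$, so again $\sigma=\sigma'$. In both cases $\tau=\tau'$. ∎

### A.2 The conditional variance

Let $V=\sum_k\sigma_k^2U_k^2$ and $v_S=1/\Lambda_S$.

**Lemma 13 (Stationary phase).** *For every real polynomial $q$, as $\xi\to+\infty$ there is a complete asymptotic expansion*

$$\mathbb E[q(V)e^{i\xi V}]\sim\sum_{S\ne\emptyset}i^{|S|-1}e^{i\xi v_S}(i\xi)^{-b_S-(|S|-1)/2}\sum_{j\ge0}a_{S,j}(i\xi)^{-j}.\tag{15}$$

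*The $a_{S,j}$ are real, and $a_{S,0}=q(v_S)A_S$, where*

$$A_S=\Gamma(c)\,\pi^{(|S|-1)/2}\,2^{-b_S}\,v_S^{\,c-2b_S-|S|+1/2}\prod_{k\in S}\frac{\lambda_k^{\alpha_k-1/2}}{\Gamma(\alpha_k)}>0.\tag{16}$$

*Proof.* Use a smooth partition of unity on the simplex. Near a point whose positive coordinates are exactly those in $S$, write

$$u_k=(1-t)v_S\lambda_k+x_k\quad(k\in S),\qquad u_k=t\omega_k\quad(k\notin S),$$

with $\sum x_k=0$ and $\sum\omega_k=1$. There is no $x$ when $|S|=1$, and there is no $(t,\omega)$ when $S=[K]$. In these coordinates,

$$V=\sum_{k\in S}\frac{x_k^2}{\lambda_k}+v_S(1-t)^2+t^2\sum_{k\notin S}\frac{\omega_k^2}{\lambda_k}.$$

The law of $U$ is

$$\Gamma(c)\prod_{k\in S}\frac{u_k^{\alpha_k-1}}{\Gamma(\alpha_k)}\,dx\ \frac{t^{b_S-1}}{\Gamma(b_S)}\,dt$$

times a Dirichlet law for $\omega$. The product over $S$ is smooth near the chosen point. If $x\neq0$ there, repeated integration by parts in $x$ makes the contribution smaller than every power of $1/\xi$.

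Near $x=0$, $t=0$, apply stationary phase in $x$ (Hörmander, 1983, Section 7.7), uniformly in $(t,\omega)$. It gives the factor

$$\{\pi/(-i\xi)\}^{(|S|-1)/2}\Big(v_S\prod_{k\in S}\lambda_k\Big)^{1/2}$$

times a series in $(i\xi)^{-1}$ with smooth real coefficients. The first coefficient is the amplitude at $x=0$.

The remaining phase is $v_S-t'$, where $t'=2v_St+O(t^2)$ can be used as a coordinate. For smooth compactly supported $g$ and $b>0$, the endpoint expansion (Erdélyi, 1956, Section 2.8) is

$$\int_0^\infty t^{b-1}g(t)e^{-i\xi t}\,dt\sim\sum_{j\ge0}\frac{g^{(j)}(0)}{j!}\Gamma(b+j)(i\xi)^{-b-j}.$$

Apply it in $t'$, uniformly in $\omega$, and integrate over $\omega$. Since $(-i\xi)^{-1/2}=i(i\xi)^{-1/2}$, this gives (15) and (16). ∎

In an expansion of this kind, the total coefficient of each $e^{i\xi v}(i\xi)^{-\beta}$ is unique. To see this, consider the largest power at which two expansions differ, and recall that a trigonometric polynomial tending to zero vanishes identically.

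### A.3 Proof of Theorem 3

*Reduction to one dimension.* Choose $z\ne0$ so that $(\mu,\Sigma)\mapsto(z^\top\mu,z^\top\Sigma z)$ is injective on the pairs occurring in $\theta$ or $\theta'$. Either conclusion for the projected parameters implies the same conclusion for the original ones. We may therefore take $P=1$. Assume $f_\theta=f_{\theta'}$.

*The number of types and the concentration.* Fix $0<\gamma\le\min(c,c')$. For $x$ outside both sets of means, Lemma 1 gives

$$\lim_{\rho\to\infty}\rho^{-1}\log(1+|F_\gamma(y_\rho)|)=\sum_k\lambda_k(\mu_k-x)_+.$$

The right side is piecewise linear, with kinks exactly at the means. So the two parameters have the same set of means.

By (4), they also have the same value of $|S|+2b_S$ whenever $S\ne\emptyset$. Taking $x$ below all the means gives $K=K'$. If there are two different means, take $x$ strictly between two consecutive ones. The same argument for $-X$ and $-x$ shows that $|S^c|+2b_{S^c}$ agrees too. The sum of these two numbers is $K+2c$, so $c=c'$.

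*Equal concentrations.* If $c=c'$, both parameters factor the same function $F_c$ as in (3). By Lemma 2, for any type $\tau$ and large $j$, the order of vanishing of $F_c$ at $y_j(\tau)$ is the number of copies of $\tau$ in either list. This is case 1.

*Unequal concentrations.* It remains to treat one common mean and, without loss of generality, $\delta=c'-c>0$. Now $|\varphi(s)|=\mathbb Ee^{-s^2V/2}$, so the two laws of $V$ agree. We compare their expansions (15) with $q=1$.

The smallest frequency is $1/\Lambda$, where $\Lambda=\Lambda_{[K]}$, and only $S=[K]$ contributes to it. Thus $\Lambda$ and $A_{[K]}$ agree. By (16),

$$\frac{A_S}{A_{[K]}}=(v_S\Lambda)^{c-K+1/2}\prod_{k\notin S}\frac{\Gamma(\alpha_k)(\lambda_kv_S^2)^{1/2-\alpha_k}}{2^{\alpha_k}\sqrt\pi}.\tag{17}$$

Let $\lambda_*=\min_k\lambda_k$, and let $\alpha_*$ be the smallest $\alpha_k$ among the types with $\lambda_k=\lambda_*$. Let $\ell$ be the number of types with $(\lambda_k,\alpha_k)=(\lambda_*,\alpha_*)$. The second smallest frequency is $1/(\Lambda-\lambda_*)$. Its leading term comes from the $\ell$ sets that omit one such type, and these contribute equally. Hence $\lambda_*$ and $\alpha_*$ agree for the two parameters. With $L=\Lambda/\lambda_*\ge K$, (17) gives

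$$\frac{\ell}{\ell'}=\Big(\frac L{L-1}\Big)^\delta.\tag{18}$$

In particular, $\ell>\ell'\ge1$. We claim that $\ell=K=L$ and $\ell'=K-1$. This is immediate when $K=2$.

For $K\ge3$, consider the frequency $1/(\Lambda-2\lambda_*)$. A contributing set omits either two types of precision $\lambda_*$ or one type of precision $2\lambda_*$. Because of the factor $i^{|S|-1}$ in (15), one kind contributes real coefficients and the other imaginary coefficients. The two kinds can therefore be compared separately.

For $\theta$, the leading term of the first kind comes from the $\binom\ell2$ sets with $b_S=2\alpha_*$. The same power must occur for $\theta'$, so $\ell'\ge2$. By (17), $\binom\ell2/\binom{\ell'}2=\{L/(L-2)\}^\delta$. Dividing by (18) gives

$$\frac{\ell-1}{\ell'-1}=\Big(\frac{L-1}{L-2}\Big)^\delta.\tag{19}$$

Put $g(x)=\log\{x/(x-1)\}=\int_0^1(x-t)^{-1}dt$. The ratio of the logarithms of (18) and (19) is

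$$\frac{\sum_{j=\ell'+1}^{\ell}g(j)}{\sum_{j=\ell'+1}^{\ell}g(j-1)}=\frac{g(L)}{g(L-1)}.$$

The integral shows that $g$ is strictly log-convex, so $g(x)/g(x-1)$ is strictly increasing for $x>2$. Every $j$ in the sums satisfies $3\le j\le K\le L$. Equality therefore forces every such $j$ to equal $L$, which proves the claim.

Now (18) gives $\delta=1$. The list $\theta$ consists of $K$ copies of one type, and $\theta'$ contains $K-1$ copies of it. Since $\Lambda'=\Lambda$ and $c'=c+1$, the remaining type of $\theta'$ has precision $\lambda_*$ and Dirichlet parameter $\alpha_*+1$. This is case 2.

*The converse.* Because $\sum_ku_k=1$, the law $\mathrm{Dir}(a,\dots,a)$ is the average of the $K$ Dirichlet laws obtained by raising one parameter by one. When all the Gaussians agree, these $K$ laws give the same law of $X$, in any dimension.

*Hard mixtures.* We extend the tail argument of Dharmawan and Chin. By projection, take $P=1$. Let $(\sigma_1,\mu_1)$ be lexicographically largest, and put

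$$\psi_s(u)=s\,\mu^\top u+\tfrac12s^2\sum_k\sigma_k^2u_k^2.$$

For large $s$, convexity gives $\psi_s(u)\le\psi_s(e_1)$ on the simplex, where $e_1$ is the first vertex. At interior points the difference tends to $-\infty$. Thus $e^{-\psi_s(e_1)}\mathbb Ee^{sX}\to0$. Restricting to $U_1\ge1-s^{-2}$ shows that this quantity is at least a constant times $s^{-2(c-\alpha_1)}$.

For a finite Gaussian mixture, $\log\mathbb Ee^{sX}$ is a quadratic polynomial plus $o(1)$. That is incompatible with these two bounds. ∎

## Appendix B. Proofs for Section 4

*Proof of Proposition 5.* Suppose that the means are not all equal, and take $x$ strictly between two consecutive ones. Let $\eta_l$ be the coefficient of $\partial_\alpha$ in $D_l$. Along $y_\rho$, (10) gives

$$\log h=\begin{cases}-\alpha\log(y-i\mu)+O(1)+\log(1+e^E),&\mu<x,\\[2pt] \dfrac{(y-i\mu)^2}{2\sigma^2}+(\alpha-1)\log(i\mu-y)+O(1)+\log(1+e^{-E}),&\mu>x.\end{cases}$$

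The $O(1)$ terms are holomorphic and bounded on a fixed complex neighborhood of $\tau$, so their parameter derivatives are bounded. At the real parameter $\tau$, the relevant $e^{\pm E}$ is exponentially small in $\rho$, while the derivatives of $E$ grow at most polynomially. The parameter derivatives of the last term therefore tend to zero.

It follows that $D_l\log h(\tau^{(l)};y_\rho)=-\eta_l\log\rho+O(1)$ when $\mu^{(l)}<x$. When $\mu^{(l)}>x$, it is a polynomial in $\rho$ plus $\eta_l\log\rho+O(1)$. Comparing coefficients of $\log\rho$ in (6), and using (5), gives

$$\sum_{\mu^{(l)}>x}\eta_l-\sum_{\mu^{(l)}<x}\eta_l=\eta.$$

Complex conjugation turns (6) into the corresponding identity for $-X$, with $\partial_\mu$ replaced by $-\partial_\mu$ and with the same $\eta_l$ and $\eta$. Applying the argument at $-x$ reverses the sign of the left side. Hence $\eta=0$.

Now suppose that $\eta=0$ and that some $D_l$ has order $q\ge1$, with principal symbol $p\neq0$. For large $j$, the other terms of (6) are holomorphic at $y_j(\tau^{(l)})$, by Lemma 2. Near that point, $h(\tau;y)$ is $y-y_j(\tau)$ times a nonvanishing holomorphic function. The coefficient of $(y-y_j)^{-q}$ in $D_l\log h$ is therefore $-(q-1)!\,p(\nabla_\tau y_j)$. It must vanish, so

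$$p\Big(\sigma\frac{d\zeta_j}{d\alpha},\ i,\ \zeta_j\Big)=0\qquad\text{for all large }j.$$

The monomial corresponding to $\partial_\alpha^a\partial_\mu^{q-a-b}\partial_\sigma^b$ has modulus of order $(\log|\zeta_j|)^a|\zeta_j|^{b-a}$. Different pairs $(a,b)$ give different orders, so one nonzero monomial of $p$ dominates all the others. This is a contradiction. ∎

We also need a version of the usual comparison between point sets and their power sums.

**Lemma 14 (Power sums).** *Let $x_1,\dots,x_\ell$ and $\tilde x_1,\dots,\tilde x_\ell$ lie in $[-\epsilon,\epsilon]^3$, with $0<\epsilon\le1$. For a multi-index $\nu$, put $\Delta_\nu=\sum_k(x_k^\nu-\tilde x_k^\nu)$, and let $\Delta=\max_{1\le|\nu|\le\ell}|\Delta_\nu|$. There is $C=C(\ell)$ such that the two lists can be matched within distance $C\Delta^{1/\ell}$, and*

$$|\Delta_\nu|\le C^{|\nu|}\epsilon^{|\nu|-\ell}\Delta\qquad\text{for }|\nu|>\ell.$$

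*Proof.* Let $w\in\mathbb C^3$ with $\max_i|w_i|\le1$. By Newton's identities, the elementary symmetric functions of $(w^\top x_k)_k$ and $(w^\top\tilde x_k)_k$ differ by $O(\Delta)$.

Ostrowski's theorem (1960, Appendix A) states that if monic polynomials of degree $\ell$ have bounded coefficients differing by $O(\Delta)$, then their roots can be matched within $O(\Delta^{1/\ell})$. A union bound on the sphere gives a real unit vector $w$ with $|w^\top(x_j-\tilde x_k)|\ge\|x_j-\tilde x_k\|/C$ for all $j,k$. This proves the first claim.

For the second, put $Q(t)=\prod_k(1-tw^\top x_k)$ and define $\tilde Q$ likewise. For $|t|\le1/(6\epsilon)$, both have modulus at least $2^{-\ell}$. Therefore

$$\frac{t\tilde Q'(t)}{\tilde Q(t)}-\frac{tQ'(t)}{Q(t)}=\sum_{\nu\ne0}\frac{|\nu|!}{\nu!}\,t^{|\nu|}w^\nu\Delta_\nu$$

is $O(\Delta\epsilon^{-\ell})$ there. Apply Cauchy's estimate in $t$ and $w$. ∎

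*Proof of Theorem 6(a).* Suppose the inequality fails. Then there are $\theta_n,\theta'_n\in\Theta$ with

$$W_n=W(\theta_n,\theta_n')>0,\qquad d_n=d(f_{\theta_n},f_{\theta'_n})=o(W_n^m).$$

Along a subsequence both converge, and the limits have the same law. Either assumption on $\Theta$ excludes case 2 of Theorem 3. After relabeling, both sequences therefore converge to the same $\theta$.

*Projection.* Pass to a further subsequence on which each difference $\tau_{n,j}-\tau'_{n,k}$ is either always zero or has a convergent direction. Choose $z$ so that the projection annihilates none of these limiting directions and separates the distinct types and distinct means of $\theta$. It reduces $W_n$ by at most a constant factor, and it does not increase $d_n$. We may thus assume $P=1$ and use the coordinates $(\alpha,\mu,\sigma)$.

*Expansion around each type.* Let $\tau^{(1)},\dots,\tau^{(r)}$ be the distinct types of $\theta$. Let $I_l$ be the set of indices converging to $\tau^{(l)}$, so that $|I_l|\le m$. Define

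$$\Delta_{n,l,\nu}=\sum_{k\in I_l}\{(\tau_{n,k}-\tau^{(l)})^\nu-(\tau'_{n,k}-\tau^{(l)})^\nu\},\qquad\Delta_n=\max_l\max_{1\le|\nu|\le|I_l|}|\Delta_{n,l,\nu}|.$$

Lemma 14 gives $W_n^m\lesssim\Delta_n$. Hence $\Delta_n>0$ and $d_n=o(\Delta_n)$. Also $|c_n-c_n'|\le r\Delta_n$. Along a subsequence, the limits

$$D_l=\lim_n\sum_{1\le|\nu|\le|I_l|}\frac{\Delta_{n,l,\nu}}{\Delta_n}\frac{\partial^\nu}{\nu!},\qquad\eta=\lim_n\frac{c_n-c'_n}{\Delta_n}$$

exist, and some $D_l$ is nonzero.

Fix a real $y>0$ with $F_c(y)\ne0$. Near each $\tau^{(l)}$, choose a holomorphic branch of $\log h(\cdot\,;y)$. Its Taylor coefficients grow at most geometrically. By Lemma 14, the terms of degree greater than $|I_l|$ contribute $o(\Delta_n)$ to the sum below, so

$$\frac1{\Delta_n}\sum_k\{\log h(\tau_{n,k};y)-\log h(\tau'_{n,k};y)\}\longrightarrow\sum_lD_l\log h(\tau^{(l)};y).$$

*Comparison of the transforms.* By (3), for large $n$ the sum over $k$ is the principal logarithm of $F^{\theta_n}_{c_n}(y)/F^{\theta'_n}_{c'_n}(y)$. The function $x\mapsto(y-ix)^{-\gamma}$ has bounded total variation, uniformly for $\gamma$ near $c$. Integration by parts gives

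$$F^{\theta_n}_{c'_n}(y)-F^{\theta'_n}_{c'_n}(y)=O(d_n).$$

Moreover, $\partial_\gamma F_\gamma^\theta(y)$ is jointly continuous in $(\theta,\gamma)$. The sum therefore equals

$$(c_n-c'_n)\{\dot F(y)/F_c(y)+o(1)\}+O(d_n).$$

Dividing by $\Delta_n$ proves (6) for all such $y$, and hence as an identity of meromorphic functions. Either the means of $\theta$ are not all equal, or $c_n=c_n'$ and $\eta=0$. In both cases Proposition 5 makes every $D_l$ zero, a contradiction. ∎

*Proof of Theorem 6(b).* Let $\mathbb P_n$ be the empirical law. A measurable minimizer exists by compactness and continuity, and $d(f_{\hat\theta},f_\theta)\le2d(\mathbb P_n,f_\theta)$. Half-spaces form a Vapnik–Chervonenkis class, so $\mathbb E_\theta\,d(\mathbb P_n,f_\theta)=O(n^{-1/2})$ uniformly in $\theta$. Apply part (a) and Jensen's inequality. ∎

*Proof of Theorem 6(c).* Write $f_\theta$ also for the density of $X$. We first show that all parameter derivatives of $\sqrt{f_\theta}$ are locally bounded in $L^2$.

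Let $p_\theta$ be the joint density of $(U,X)$. The conditional covariance is locally uniformly positive definite. Hence $\partial^\nu p_\theta/p_\theta$ is bounded by a polynomial in $\|X\|$ and the $|\log U_k|$, and it has locally bounded moments of all orders. The same holds for its conditional expectation given $X$, which is $\partial^\nu f_\theta/f_\theta$. Every derivative of $\sqrt{f_\theta}$ is $\sqrt{f_\theta}$ times a polynomial in these ratios, which proves the assertion.

Take a parameter as in (c) whose first $m$ types agree, and fix a unit vector $e\in\mathbb R^P$. For $x\in\mathbb R^m$, obtain $\theta(x)$ by adding $x_ke$ to $\mu_k$ for $k\le m$. The function $x\mapsto\sqrt{f_{\theta(x)}}$ is symmetric. Its Taylor polynomial of degree $m-1$ therefore depends only on the first $m-1$ power sums of $x$.

Let $a$ and $a'$ list the roots of $T_m=\frac12$ and $T_m=-\frac12$, where $T_m$ is the Chebyshev polynomial. These are different real multisets. Their first $m-1$ power sums agree, because the two equations differ only in the constant term. As $\epsilon\to0$, Taylor's formula gives

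$$\big\|\sqrt{f_{\theta(\epsilon a)}}-\sqrt{f_{\theta(\epsilon a')}}\big\|_2=O(\epsilon^m),\qquad\text{while}\qquad W(\theta(\epsilon a),\theta(\epsilon a'))\asymp\epsilon.$$

Take $\epsilon$ to be a small constant times $n^{-1/(2m)}$. The two product laws are then within total variation $\frac12$. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) shows that every estimator has risk at least a constant times $\epsilon$ at one of them. ∎

*Proof of Corollary 7.* Apply Theorem 6(a), with $m=1$, to a small closed ball around $\theta$. It gives $\|\theta'-\theta\|\lesssim\|\sqrt{f_{\theta'}}-\sqrt{f_\theta}\|_2$. By the preceding proof, $\sqrt{f_\theta}$ is differentiable in $L^2$, so its derivative is injective. The Fisher information is four times the Gram matrix of that derivative. ∎

## Appendix C. Proofs for Section 5

*Proof of Lemma 9.* For a function $g$ on $(0,\infty)^K$, let $[g](s)$ be its integral over the slice $\sum_kt_k=s$, with respect to any $K-1$ of the coordinates. Put

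$$g_S(t)=\Gamma(c)\,e^{\mu^\top t+t^\top Ct/2}\prod_{k=1}^K\frac{t_k^{\alpha_k-1}}{\Gamma(\alpha_k)}\prod_{k\in S}t_k,$$

so that $[g_S]=s^cJ_S$. For $k\in S$, the function $g_S$ vanishes at $t_k=0$, and $\partial_kg_S$ is integrable on bounded sets. Integrating first in $t_k$ gives $\int_0^s[\partial_kg_S]=[g_S](s)$. Hence

$$\frac d{ds}[g_S]=\alpha_k[g_{S\setminus\{k\}}]+\mu_k[g_S]+[(Ct)_kg_S].$$

Multiply by $p_{S,k}$ and sum over $k\in S$. On the slice,

$$p_S^\top Ct=v_Ss+\sum_{l\notin S}\{(Cp_S)_l-v_S\}t_l,$$

which gives (8). ∎

Put $N=2^K-1$ and $J=(J_S)_{S\ne\emptyset}$. After eliminating $J_\emptyset$, the system is

$$\frac{dJ}{ds}=(sQ_1+Q_0+s^{-1}Q_{-1})J,\tag{20}$$

with constant matrices satisfying $Q_1=\operatorname{diag}(v_S)$ and $(Q_0)_{SS}=\bar\mu_S$. Let $C_*$ be the diagonal matrix with precisions $\lambda_k=2^k$. When $P=1$ it belongs to $\mathcal L$, and its $N$ values $v_S=1/\Lambda_S$ are distinct.

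*Proof of Proposition 10.* By (20), every derivative of $M$ is a combination of the $N$ entries of $J$ with rational coefficients. So the least order is at most $N$.

For the reverse inequality, first take $\mu=0$ and $C=C_*$, so that $M(s)=\mathbb Ee^{s^2V/2}$. Suppose a nonzero operator $\sum a_{jl}s^j\partial_s^l$ of order less than $N$ annihilates $M$. We may take its coefficients to be real. Let $D$ be the largest $j+l$ with $a_{jl}\ne0$. Differentiating under the expectation gives

$$0=\sum_{j=0}^Ds^j\,\mathbb E[q_j(V)e^{s^2V/2}]$$

for real polynomials $q_j$. Here $q_D(v)=\sum_{j+l=D}a_{jl}v^l$ is nonzero and has degree less than $N$.

Put $s=\sqrt{2i\xi}$ and apply Lemma 13. At the frequency $v_S$, the coefficient of the highest possible power of $\xi$ is a nonzero multiple of $q_D(v_S)$. So $q_D$ has $N$ distinct roots, a contradiction.

Now fix a degree bound $B$. The functions $s^jM^{(l)}(s)$, for $j\le B$ and $l<N$, are linearly independent if and only if some maximal minor of their Taylor coefficients is nonzero. These minors are rational in $\theta$, because the moments of $X$ are. One of them is nonzero at the parameter just considered, and hence almost everywhere on $\Theta_{\mathcal L}$. Take the union of the exceptional sets over $B$. ∎

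*Proof of Theorem 11(a).* We first take $P=1$. Subscripts $k$ and $jk$ stand for $\{k\}$ and $\{j,k\}$.

*Step 1: a three-point identity.* For $j\ne k$, put

$$\omega_{jk}=C_{jj}+C_{kk}-2C_{jk}>0,\qquad t_{jk}=(C_{jj}-C_{jk})/\omega_{jk}.$$

The vector $p_{jk}$ puts weight $t_{jk}$ on $k$, and

$$v_j-v_{jk}=\omega_{jk}t_{jk}^2,\qquad\mu_j-\bar\mu_{jk}=t_{jk}(\mu_j-\mu_k).\tag{21}$$

Consequently, at every parameter, the identity

$$(v_A-v_T)(\bar\mu_B-\bar\mu_T)^2=(v_B-v_T)(\bar\mu_A-\bar\mu_T)^2\tag{22}$$

holds for $A=\{j\}$, $B=\{k\}$ and $T=\{j,k\}$.

Conversely, let $A,B,T$ be distinct nonempty sets for which (22) holds at $C_*$ for all $\mu$. We show that $T$ is the disjoint union of $A$ and $B$. Equality of the two quadratic forms in $\mu$ gives

$$p_B-p_T=t(p_A-p_T),\qquad v_B-v_T=t^2(v_A-v_T),\qquad t\notin\{0,1\}.$$

Expanding $p^\top C_*p$ along this line forces $p_T^\top C_*(p_A-p_T)=0$, and the same follows for $B$. Here $C_*p_T=v_T\mathbf 1_T$, and $p_{A,k}=v_A\lambda_k>0$ on $A$. So $A$ and $B$ are proper subsets of $T$.

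The relation $p_B=tp_A+(1-t)p_T$ shows that $T\setminus A\subseteq B$. It also shows that $p_{B,k}/\lambda_k$ is constant on $A$, so $B$ either contains $A$ or is disjoint from it. Since $B\ne T$, they are disjoint.

*Step 2: the generic set.* Let $\mathcal Z$ be the set of $w\in\mathbb R^K$ such that $2\sum_{l\ne k}w_l\in\mathbb Z$ for every $k$. It is countable, because the linear map in this condition is invertible for $K\ge2$. Almost every $\theta\in\Theta_{\mathcal L}$ has the following properties.

- (G1) The functions $M,M',\dots,M^{(N-1)}$ are linearly independent over the rational functions.
- (G2) The $v_S$ are distinct, and the $\mu_k$ are distinct.
- (G3) For distinct nonempty $A,B,T$, identity (22) holds only if $T$ is the disjoint union of $A$ and $B$.
- (G4) For every nonzero $w\in\mathcal Z$, we have $(\alpha^\top\mu)\sum_kw_k\ne c\,w^\top\mu$.

Property (G1) is Proposition 10. The others exclude the zero sets of countably many rational functions, none identically zero on $\Theta_{\mathcal L}$. For (G2) use $C_*$, and for (G3) use Step 1. For (G4), take $\alpha$ not proportional to $w$.

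Fix such a $\theta$, and let $\tilde\theta$ have $\tilde K\le K$ types and the same $M$.

*Step 3: the two systems are equivalent.* By (20), the vector $\Phi=(M,\dots,M^{(N-1)})^\top$ can be written as $GJ$ and as $\tilde G\tilde J$, with rational matrices $G$ and $\tilde G$. By (G1), both matrices have rank $N$. So $\tilde K=K$, and both are invertible.

Each system thus transforms into a first-order system for $\Phi$ with rational coefficients. By (G1) there is only one such system. Hence $\tilde G^{-1}G$ carries formal solutions of the first system to formal solutions of the second.

*Step 4: invariants of formal solutions.* When the $v_S$ are distinct, system (20) has, for each $S$, a formal solution

$$e^{v_Ss^2/2+as}s^{\kappa}(x_0+x_1s^{-1}+x_2s^{-2}+\cdots),\qquad x_0\ne0\tag{23}$$

(Coddington and Levinson, 1955, Chapter 5, Theorem 2.1). Substitute any such solution into (20). The first order shows that $x_0$ is a multiple of the coordinate vector indexed by $S$. The next two orders give $a=\bar\mu_S$ and $\kappa=\kappa_S$, where

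$$\kappa_S=(Q_{-1})_{SS}+\sum_{T\ne S}\frac{(Q_0)_{ST}(Q_0)_{TS}}{v_S-v_T}.$$

For $S=\{k\}$, the first term is $\alpha_k-c$, and only the sets $T=\{k,l\}$ contribute to the sum. For these,

$$(Q_0)_{ST}=-\omega_{kl}t_{kl},\qquad(Q_0)_{TS}=\alpha_lt_{kl},\qquad v_S-v_T=\omega_{kl}t_{kl}^2.$$

Each contributes $-\alpha_l$, so $\kappa_k=-2(c-\alpha_k)$.

Multiplying (23) by $\tilde G^{-1}G$ gives a formal solution of the second system. It has the same exponential factor, a nonzero leading vector, and an exponent shifted by an integer. Its leading vector is an eigenvector of $\tilde Q_1$ with eigenvalue $v_S$. So the $\tilde v_T$ are the same $N$ distinct numbers, and the calculation above applies to $\tilde\theta$ as well. We obtain a bijection $\beta$ of the nonempty subsets of $[K]$ such that

$$\tilde v_T=v_{\beta(T)},\qquad\tilde{\bar\mu}_T=\bar\mu_{\beta(T)},\qquad\tilde\kappa_T-\kappa_{\beta(T)}\in\mathbb Z.$$

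*Step 5: recovering the parameters.* Identity (22) holds for $\tilde\theta$ at $\{j\},\{k\},\{j,k\}$. By (G3), the sets $\beta(\{j\})$ and $\beta(\{k\})$ are disjoint, with union $\beta(\{j,k\})$. Any $K$ pairwise disjoint nonempty subsets of $[K]$ are singletons. After relabeling $\tilde\theta$, the map $\beta$ therefore fixes all singletons and pairs.

The singletons give $\tilde\mu_k=\mu_k$ and $\tilde C_{kk}=C_{kk}$. By (G2), the equations (21) determine $t_{jk}\ne0$ and then $\omega_{jk}$. Thus $\tilde C=C$.

The exponents give $w=\tilde\alpha-\alpha\in\mathcal Z$. Equality of the two values of $\mathbb EX$ gives $(\alpha^\top\mu)\sum_kw_k=c\,w^\top\mu$. By (G4), $w=0$. This completes the scalar case.

*Step 6: higher dimensions.* For fixed $z\ne0$, projection maps $\mathcal L$ onto a linear space of symmetric $K\times K$ matrices that contains the diagonal matrices. A surjective linear map pulls null sets back to null sets. Hence, for almost every $\theta$, the scalar conclusion holds along every nonzero rational $z$, and the $\alpha_k$ are distinct.

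The distinct $\alpha_k$ force the relabeling to be the same for all $z$. After that relabeling, $z^\top\mu_k$ and $z^\top\Sigma_{jk}z$ agree with their counterparts for all rational $z$. Therefore $\tilde\theta=\theta$. ∎

*Proof of Theorem 11(b).* The moments of $X$ are rational in $\theta$. They determine its law, because its moment generating function is finite everywhere. Let $r$ be the largest rank of the Jacobian of any finite collection of moments at any point of $\Theta_{\mathcal L}$.

On some open set, $r$ of the moments have independent differentials, and the differential of every other moment lies in their span. If $r<\dim\Theta_{\mathcal L}$, every point of that set lies on a curve along which all moments are constant. This contradicts part (a).

So some full Jacobian minor is a nonzero rational function, and it is nonzero almost everywhere. At such a point no nonzero direction has zero score, since every moment would have zero derivative in that direction. ∎

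*Proof of Corollary 12.* For each $K$, keep a Borel set of full measure on which Theorem 11(a) holds and the $\alpha_k$ are distinct. Relabel the types in increasing order of $\alpha_k$. On the resulting Borel set, $\theta\mapsto f_\theta$ is injective. It is also injective across different values of $K$, by Theorem 11(a) applied to the parameter with more types.

Doob's theorem states that an injectively and measurably parametrized model, with standard Borel sample and parameter spaces, has a consistent posterior at prior-almost every parameter (van der Vaart, 1998, Theorem 10.10). This gives the claim. ∎
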